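\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}

\title{A Short Convergence Proof for\\ Distributed Momentum SGD with Error-Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-feedback lets distributed SGD compress its messages in both directions and still keep its convergence rate. Zheng, Huang and Kwok stated two nonconvex convergence theorems for this scheme, one for general stepsizes and one for Nesterov's momentum. Their proofs, and a later correction by Phuong and Phong, bound the compression error at each iteration by solving nested recursions. In this paper, we measure the whole error sequence at once, in a seminorm that a time delay cannot increase. One triangle inequality then replaces each recursion, for the workers, the server and the momentum alike. The resulting proof of both theorems takes about a page. The momentum theorem is obtained in full, with a smaller constant. The general-stepsize theorem is false as printed, as we show by a three-step example. We prove it for every schedule after correcting one sum, and exactly as printed for all constant, increasing, decreasing and warm-up-then-decay schedules.
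\end{abstract}

\section{Introduction}

When a model is trained on many machines, exchanging gradients can cost more than computing them. Compression lowers this cost but introduces bias. Error-feedback \cite{seide} counters the bias by storing what the compressor discards and adding it to the next message. Its convergence was established in \cite{alistarh,stich18,karimireddy} and sharpened in \cite{stich19}.

Zheng, Huang and Kwok \cite{zhk} applied error-feedback on $M$ workers and also on the parameter server. Their Theorem~1 treats general stepsizes, and their Theorem~2 treats Nesterov's momentum with a constant stepsize. Both lead to an $\mathcal{O}(1/\sqrt{MT})$ rate after $T$ iterations. Tang {\em et al.}\ \cite{tang} independently analyzed the constant-stepsize method without momentum, in a theorem that takes bounded compression errors as a hypothesis. Phuong and Phong \cite{pp} later found that the error bound behind the first theorem, namely Lemma~2 of \cite{zhk}, fails for decreasing stepsizes. They proved a substitute theorem that contains a triple sum. Their examples refute the lemma, but do not decide whether the original theorem is true. More recent analyses concern a different algorithm \cite{ef21}, or one-way compression on strongly convex problems \cite{tight}.

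Most of the work in \cite{zhk,pp} goes into bounding the error at every single iteration. However, the descent argument needs only a weighted sum of the errors. In this paper, we enlarge this sum to its maximum over all time lags. The enlarged quantity can be bounded in terms of itself, and no recursion is left to solve.

Our contributions are: (i) We give one short argument for both theorems. It yields Theorem~2 of \cite{zhk} with the compression term at least halved. (ii) We prove Theorem~1 of \cite{zhk} for all schedules, with $\sum_t\eta_t\eta_{t-1}^2$ replaced by $\frac12\max_{n\ge1}\sum_t\eta_t\eta_{t-n}^2$. This implies the printed statement for all unimodal schedules, including the decreasing ones on which its original proof fails. The substitute theorem of \cite{pp} is also recovered. (iii) We show that the printed statement is false for arbitrary schedules, so some correction is unavoidable.

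{\bf Notations}. The Euclidean norm is $\|\cdot\|$. A bar denotes the average over workers, as in $\bar g_t=\frac1M\sum_{i}g_{t,i}$. The symbol $\sum_t$ stands for $\sum_{t=0}^{T-1}$, and $\E_t$ conditions on everything before iteration $t$. All sequences, including the stepsizes, are zero at negative times. The delay operator $D$ is given by $(Da)_t=a_{t-1}$.

\section{Related Work: Two-Way Error-Feedback and Its Analysis}

The goal is to find an approximate stationary point of a possibly nonconvex function $F:\mathbb{R}^d\to\mathbb{R}$. Algorithm~\ref{alg} is the method of \cite{zhk}. It is called dist-EF-SGD when $\mu=0$, and dist-EF-blockSGDM when it uses momentum and the compressor of Section~\ref{sec:block}.

\begin{definition}[\cite{karimireddy}]\label{def}
Let $0<\delta\le1$. A map $\C$ is a $\delta$-approximate compressor if $\|v-\C(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$. For a randomized $\C$, this is required only in expectation, given the input and the past.
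\end{definition}

\begin{algorithm}[ht]
\caption{Distributed momentum SGD with error-feedback \cite{zhk}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0$; deterministic stepsizes $\eta_0,\dots,\eta_{T-1}>0$; $\mu\in[0,1)$; $\delta$-approximate compressor $\C$.
\STATE {\bf Initialize:} $m_{-1,i}=e_{0,i}=\tilde e_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE {\bf worker $i$:} draw a stochastic gradient $g_{t,i}$ at $x_t$, and set $m_{t,i}=\mu m_{t-1,i}+g_{t,i}$
\STATE \qquad $p_{t,i}=\mu m_{t,i}+g_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$, \quad $\Delta_{t,i}=\C(p_{t,i})$, \quad $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$
\STATE {\bf server:} $\tilde p_t=\bar\Delta_t+\frac{\eta_{t-1}}{\eta_t}\tilde e_t$, \quad $\tilde\Delta_t=\C(\tilde p_t)$, \quad $\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$
\STATE {\bf all workers:} $x_{t+1}=x_t-\eta_t\tilde\Delta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Existing analyses have two parts. The first applies the SGD descent estimate to a virtual iterate that receives the gradients uncompressed \cite{mania,stich18,karimireddy}. With momentum, this iterate is shifted by a multiple of the momentum vector \cite{ghadimi,yan}. We keep this part, and our virtual iterates are those of \cite{zhk}.

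The second part bounds the distance between the real and virtual iterates. In \cite{zhk,pp}, the squared worker error is split by Young's inequality, the free parameter is tuned, and the recursion is unrolled. The result enters a second recursion for the server, which is treated in the same way. For momentum, \cite{zhk} needs two further expansions and an exchange of summations. This is the part that we replace.

Some features of our argument have precedents. Unsquared error norms are used in \cite{alistarh,moayedikia}, and weighted sums of errors in \cite{stich19}, in each case by unrolling a recursion. Bounding the norm of a whole signal by a fraction of itself is the small-gain argument of control theory \cite{zames}. What we add is a seminorm that makes this argument work for arbitrary stepsizes, and its use at all three stages of Algorithm~\ref{alg}.

\section{Convergence without Unrolling}

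\subsection{Distributed SGD with Error-Feedback}

We work under the assumptions of \cite{zhk}.

\begin{assumption}\label{a1}
$F_*=\inf F$ is finite, and $F$ is $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
Given the past, $g_{t,1},\dots,g_{t,M}$ are independent, with $\E_t g_{t,i}=\nabla F(x_t)$ and $\E_t\|g_{t,i}-\nabla F(x_t)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a3}
$\|\nabla F(x_t)\|\le\omega$ for all $t$.
\end{assumption}

The statements in \cite{zhk} spell out smoothness only through its quadratic upper bound, and leave unbiasedness and independence implicit. The proofs there use the forms given here. Writing $G^2=\sigma^2+\omega^2$, we have
\begin{equation}\label{moments}
\E\|g_{t,i}\|^2\le G^2,\qquad \E_t\|\bar g_t\|^2\le\|\nabla F(x_t)\|^2+\sigma^2/M.
\end{equation}
Since $\E\|\C(p)\|^2\le4\E\|p\|^2$, every vector in Algorithm~\ref{alg} is square-integrable.

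Let $\gamma_t=\eta_t/(1-\mu)$. For a sequence $a=(a_t)$ of square-integrable random vectors, define
\begin{equation}\label{norm}
N(a)=\max_{n\ge1}\Big(\sum_t\gamma_t\,\E\|a_{t-n}\|^2\Big)^{1/2}.
\end{equation}
Lags $n\ge T$ contribute zero, so $N(a)$ is finite. As a maximum of weighted $L^2$ seminorms, $N$ obeys the triangle inequality. Delaying $a$ only removes the lag $n=1$ from the maximum. Hence, whatever the stepsizes are,
\begin{equation}\label{delay}
N(Da)\le N(a).
\end{equation}

One stage of error-feedback adds its input $u_t$ to the stored residual $r_{t-1}$, sends out a part $v_t$ of the total, and stores the rest.

\begin{lemma}\label{stage}
Let $0\le q<1$. Suppose that the square-integrable sequences $u,v,r$ satisfy $v_t+r_t=u_t+r_{t-1}$ and $\E\|r_t\|^2\le q^2\,\E\|u_t+r_{t-1}\|^2$ for all $t<T$. Then
\[
N(r)\le\frac{q}{1-q}N(u),\qquad N(v)\le\frac{1+q}{1-q}N(u).
\]
\end{lemma}

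The reason is simply that $N(r)\le q\,(N(u)+N(r))$, by (\ref{delay}). Input and output are measured in the same way, so the stages can be chained. For Algorithm~\ref{alg}, put
\[
u_{t,i}=\eta_t(\mu m_{t,i}+g_{t,i}),\qquad b_t=\eta_t(\bar e_{t+1}+\tilde e_{t+1}),\qquad K=\frac{8\sqrt{1-\delta}}{\delta^2}.
\]
Here, $u_i=(u_{t,i})_t$ is the sequence of steps that worker $i$ asks for, and $b$ is the backlog not yet applied.

\begin{lemma}\label{backlog}
$x_t=x_0-\sum_{k<t}\bar u_k+b_{t-1}$, and $N(b)\le K\max_iN(u_i)$.
\end{lemma}

The last ingredient is the usual descent estimate, for the virtual iterate $z_t=x_0-\sum_{k<t}\gamma_k\bar g_k$.

\begin{lemma}\label{descent}
Under Assumptions~\ref{a1}--\ref{a3}, if $x_t-z_t=a^1_{t-1}+\dots+a^J_{t-1}$ for $0\le t<T$, then
\[
\sum_t\gamma_t(4-J-2L\gamma_t)\,\E\|\nabla F(x_t)\|^2\le4[F(x_0)-F_*]+\frac{2L\sigma^2}{M}\sum_t\gamma_t^2+4L^2\sum_{j=1}^J\underbrace{\sum_t\gamma_t\,\E\|a^j_{t-1}\|^2}_{\le\,N(a^j)^2}.
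\]
\end{lemma}

The case $J=1$ gives the first theorem. Write $S_n=\sum_t\eta_t\eta_{t-n}^2$.

\begin{theorem}\label{sgd}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\mu=0$ and $0<\eta_t<3/(2L)$. Put $W=\sum_t\eta_t(3-2L\eta_t)$, and draw $o$ independently with $P(o=t)=\eta_t(3-2L\eta_t)/W$. Then
\begin{equation}\label{main}
\E\|\nabla F(x_o)\|^2\le\frac1W\Big(4[F(x_0)-F_*]+\frac{2L\sigma^2}{M}\sum_t\eta_t^2+L^2G^2R\Big),
\end{equation}
where $R=4K^2\max_{n\ge1}S_n=\frac{256(1-\delta)}{\delta^4}\max_{n\ge1}S_n$.
\end{theorem}

Theorem~1 of \cite{zhk} asserts (\ref{main}) with $R$ equal to
\[
R_0=\frac{32(1-\delta)}{\delta^2}\Big[1+\frac{16}{\delta^2}\Big]S_1\ \ge\ 8K^2S_1.
\]
That assertion therefore holds whenever $\max_nS_n\le2S_1$. Call a schedule \emph{unimodal} if it is nondecreasing up to some time and nonincreasing from then on. Either phase may be empty.

\begin{corollary}\label{unimodal}
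A unimodal schedule has $S_n\le2S_1$ for all $n\ge1$. For such schedules, Theorem~1 of \cite{zhk} holds as printed.
\end{corollary}

This covers the constant, decreasing and increasing schedules from which \cite{zhk} derives its rates, as well as warm-up followed by decay. For example, $\eta_t=\sqrt{M/T}\le1/(2L)$ makes the right side of (\ref{main}) $\mathcal{O}(1/\sqrt{MT}+M/T)$. For an arbitrary schedule, the AM--GM inequality gives $\max_nS_n\le\sum_t\eta_t^3$.

The correction in \cite{pp} weights the lags instead of maximizing over them. For completeness, Appendix~\ref{app:pp} gives a short derivation of that form too. Nothing else depends on it.

\begin{proposition}[Theorem 1 of \cite{pp}]\label{ppbound}
In Theorem~\ref{sgd}, one may also take $R=4\sum_{n\ge1}k_nS_n$, where
\[
k_n=\Big[\frac{2(1-\delta)(2-\delta)}{\delta}+\frac{4(1-\delta)(2-\delta)^3}{\delta^2}\,n\Big]\Big(1-\frac\delta2\Big)^{n-1}.
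\]
\end{proposition}

\subsection{Blockwise Compressor}\label{sec:block}

The blockwise compressor of \cite{zhk} replaces each block $w\in\mathbb{R}^{d_j}$ of its input by $\hat w=\frac{\|w\|_1}{d_j}\operatorname{sign}(w)$. Since $\|\hat w\|^2\le\|w\|_1^2/d_j=\langle\hat w,w\rangle$, we have $\|w-\hat w\|^2\le\|w\|^2-\|w\|_1^2/d_j$. Thus, Definition~\ref{def} holds with $\delta=\min_j1/d_j$. Our proofs apply the definition only to vectors that are actually compressed. So, as in \cite{zhk}, $\delta$ can be any positive deterministic lower bound on $\|w\|_1^2/(d_j\|w\|^2)$ over the nonzero blocks met during the run.

The same computation gives
\begin{equation}\label{energy}
\|\C(v)\|^2+\|v-\C(v)\|^2\le\|v\|^2,
\end{equation}
a property shared by top-$k$ sparsification. As a by-product of measuring whole sequences, it improves the compression term from order $\delta^{-4}$ to order $\delta^{-3}$.

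\begin{proposition}\label{block}
If the stepsize is constant and (\ref{energy}) holds, then $K$ can be replaced by $6\sqrt{1-\delta}/\delta^{3/2}$ in Lemma~\ref{backlog}, and hence in Theorems~\ref{sgd} and~\ref{sgdm}.
\end{proposition}

\subsection{Nesterov's Momentum}

Momentum is one more place where gradients wait before they are applied. From $m_i=\mu Dm_i+g_i$ and (\ref{delay}), we get $N(m_i)\le\mu N(m_i)+N(g_i)$, and likewise for the averages. Therefore,
\begin{equation}\label{mom}
N(m_i)\le\frac{N(g_i)}{1-\mu},\qquad N(\bar m)\le\frac{N(\bar g)}{1-\mu}.
\end{equation}
The second theorem is now the case $J=2$ of Lemma~\ref{descent}.

\begin{theorem}\label{sgdm}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\eta_t=\eta\le(1-\mu)^2/(2L)$. Draw $o$ independently and uniformly from $\{0,\dots,T-1\}$. Then
\[
\E\|\nabla F(x_o)\|^2\le\frac{4(1-\mu)}{\eta T}[F(x_0)-F_*]+\frac{2L\eta\sigma^2}{(1-\mu)M}\Big[1+\frac{2L\eta\mu^4}{(1-\mu)^3}\Big]+\frac{4K^2L^2\eta^2G^2}{(1-\mu)^2}.
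\]
\end{theorem}

This implies Theorem~2 of \cite{zhk}. The stepsize range and the first two terms are identical. In the third term, $4K^2=256(1-\delta)/\delta^4$ replaces $32(1-\delta)/\delta^2+512(1-\delta)/\delta^4$. Appendices~\ref{app:lemmas}--\ref{app:sgdm} contain the complete proofs of both theorems, and Table~\ref{tab} compares them with the earlier ones.

\begin{table}[ht]
\centering
\caption{Proofs of convergence for Algorithm~\ref{alg}.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & \cite{zhk} & \cite{pp} & Appendices~\ref{app:lemmas}--\ref{app:sgdm}\\
\midrule
recursions unrolled & 4 & 2 & 0\\
tuned Young parameter & yes & yes & no\\
momentum & second descent proof & not treated & same descent lemma\\
decreasing stepsizes & proof has a gap & modified bound & original bound\\
\bottomrule
\end{tabular}
\end{table}

\section{A Counterexample for Oscillating Stepsizes}

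A tiny step placed between two large ones makes $S_1$ almost zero, but it does not clear the backlog. This is why lags other than $1$ must enter the bound.

\begin{proposition}\label{false}
There is an instance with $d=M=1$, $T=3$ and $\sigma=0$ that meets all hypotheses of Theorem~\ref{sgd}, and for which (\ref{main}) fails with $R=R_0$.
\end{proposition}

The instance is convex and its compressor is linear. The computation is in Appendix~\ref{app:false}.

\section{Conclusion}

In this paper, we analyzed two-way error-feedback with a seminorm that delay cannot increase. The worker errors, the server error and the momentum are then bounded by the same one-line argument, and one descent lemma finishes both theorems. This proves the momentum theorem of \cite{zhk} in full. The general-stepsize theorem, which is false without some change, is proved as printed for unimodal schedules and in corrected form for all schedules.

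\appendix

\section{Proof of Lemmas~\ref{stage}, \ref{backlog} and \ref{descent}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{stage}]
By the hypothesis and (\ref{delay}), $N(r)\le qN(u+Dr)\le qN(u)+qN(r)$. As $N(r)$ is finite, this gives the first bound. Since $v=u+Dr-r$, we have $N(v)\le N(u)+2N(r)$, which gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{backlog}]
Put $v_{t,i}=\eta_t\Delta_{t,i}$, $r_{t,i}=\eta_te_{t+1,i}$, $\tilde v_t=\eta_t\tilde\Delta_t$ and $\tilde r_t=\eta_t\tilde e_{t+1}$, so that $b=\bar r+\tilde r$. Multiplied by $\eta_t$, the updates of Algorithm~\ref{alg} read
\begin{equation}\label{stages}
v_{t,i}+r_{t,i}=\eta_tp_{t,i}=u_{t,i}+r_{t-1,i},\qquad \tilde v_t+\tilde r_t=\eta_t\tilde p_t=\bar v_t+\tilde r_{t-1}.
\end{equation}
Averaging the first identity and adding the second gives $\tilde v_t+b_t=\bar u_t+b_{t-1}$. Since $\tilde v_t=x_t-x_{t+1}$, this telescopes to the formula for $x_t$.

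By Definition~\ref{def}, Lemma~\ref{stage} applies to both stages in (\ref{stages}) with $q=\sqrt{1-\delta}$. With $U=\max_iN(u_i)$,
\begin{equation}\label{chain}
N(b)\le N(\bar r)+N(\tilde r)\le\frac{q}{1-q}\big(U+N(\bar v)\big)\le\frac{q}{1-q}\Big(1+\frac{1+q}{1-q}\Big)U=\frac{2q}{(1-q)^2}U.
\end{equation}
This is at most $KU$, because $1-q=\delta/(1+q)\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{descent}]
Write $h_t=\nabla F(x_t)$. As $z_{t+1}=z_t-\gamma_t\bar g_t$, smoothness and (\ref{moments}) give
\[
\E_tF(z_{t+1})\le F(z_t)-\gamma_t\langle\nabla F(z_t),h_t\rangle+\frac{L\gamma_t^2}{2}\Big(\|h_t\|^2+\frac{\sigma^2}{M}\Big).
\]
By the Lipschitz bound and $xy\le x^2/4+y^2$,
\[
\langle\nabla F(z_t),h_t\rangle\ge\|h_t\|^2-\|h_t\|\sum_jL\|a^j_{t-1}\|\ge\Big(1-\frac J4\Big)\|h_t\|^2-L^2\sum_j\|a^j_{t-1}\|^2.
\]
Combine the two displays, take expectations, sum over $t$ and multiply by $4$. The claim follows from $z_0=x_0$ and $F(z_T)\ge F_*$.
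\end{proof}

\section{Proof of Theorem~\ref{sgd} and Corollary~\ref{unimodal}}

\begin{proof}[Proof of Theorem~\ref{sgd}]
Here $\gamma_t=\eta_t$ and $u_{t,i}=\eta_tg_{t,i}$, so $N(u_i)^2\le G^2\max_nS_n$ by (\ref{moments}). Lemma~\ref{backlog} gives $x_t-z_t=b_{t-1}$ and $N(b)^2\le K^2G^2\max_nS_n$. Apply Lemma~\ref{descent} with $J=1$ and divide by $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{unimodal}]
Let $0\le k<t<T$. By unimodality, both $\eta_{k+1}$ and $\eta_{t-1}$ are at least $\min(\eta_k,\eta_t)$. Hence $\eta_t\le\eta_{k+1}$ or $\eta_k\le\eta_{t-1}$. In either case, $\eta_t\eta_k^2\le\eta_{k+1}\eta_k^2+\eta_t\eta_{t-1}^2$. Summing over $t$ with $k=t-n$ gives $S_n\le2S_1$, and so $R\le8K^2S_1\le R_0$.
\end{proof}

\section{Proof of Theorem~\ref{sgdm}}\label{app:sgdm}

\begin{proof}
Put $\gamma=\eta/(1-\mu)$, $c_t=\gamma\mu^2\bar m_t$ and $A=\gamma\sum_t\E\|\nabla F(x_t)\|^2$. Since $\bar g_t=\bar m_t-\mu\bar m_{t-1}$,
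\[
\gamma\bar g_t-\bar u_t=\gamma\mu\big(\bar g_t-(1-\mu)\bar m_t\big)=c_t-c_{t-1}.
\]
Thus $x_t-z_t=b_{t-1}+c_{t-1}$ by Lemma~\ref{backlog}. By (\ref{mom}) and (\ref{moments}), $N(u_i)\le\gamma N(g_i)\le\gamma G\sqrt{\gamma T}$, so $N(b)^2\le K^2G^2\gamma^3T$. The same two bounds give
\[
4L^2N(c)^2\le\kappa N(\bar g)^2\le\kappa\Big(A+\frac{\gamma T\sigma^2}{M}\Big),\qquad\text{where }\kappa=\frac{4L^2\gamma^2\mu^4}{(1-\mu)^2}.
\]
Lemma~\ref{descent} with $J=2$ now yields
\[
(2-2L\gamma-\kappa)A\le4[F(x_0)-F_*]+\gamma T\Big[(2L\gamma+\kappa)\frac{\sigma^2}{M}+4K^2L^2\gamma^2G^2\Big].
\]
The stepsize condition says that $2L\gamma\le1-\mu$, whence $\kappa\le\mu^4\le\mu$. So the left side is at least $A$. Divide by $\gamma T$.
\end{proof}

\section{Proof of Proposition~\ref{ppbound}}\label{app:pp}

\begin{proof}
We read (\ref{stages}) one time at a time, in the norm $|X|=(\E\|X\|^2)^{1/2}$. With $q=\sqrt{1-\delta}$, each stage satisfies $|r_t|\le q(|u_t|+|r_{t-1}|)$ and $|v_t|\le(1+q)(|u_t|+|r_{t-1}|)$. Starting from $|u_{t,i}|\le G\eta_t$, we obtain in turn
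\[
|\bar r_{t-1}|\le G\sum_{n\ge1}q^n\eta_{t-n},\qquad|\bar v_t|\le(1+q)G\sum_{n\ge0}q^n\eta_{t-n},\qquad|\tilde r_{t-1}|\le(1+q)G\sum_{n\ge1}nq^n\eta_{t-n}.
\]
Let $\alpha=1-\delta/2$, so that $1-q^2/\alpha=\delta/(2-\delta)$. For $s\in\{0,1\}$, we have $\sum_{n\ge1}n^sq^{2n}\alpha^{1-n}=q^2(1-q^2/\alpha)^{-s-1}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{n\ge1}n^sq^n\eta_{t-n}\Big)^2\le(1-\delta)\Big(\frac{2-\delta}{\delta}\Big)^{s+1}\sum_{n\ge1}n^s\alpha^{n-1}\eta_{t-n}^2.
\]
As $(1+q)^2\le2(2-\delta)$, it follows that $|b_{t-1}|^2\le2|\bar r_{t-1}|^2+2|\tilde r_{t-1}|^2\le G^2\sum_{n\ge1}k_n\eta_{t-n}^2$. Insert this in Lemma~\ref{descent} with $J=1$.
\end{proof}

\section{Proof of Proposition~\ref{block}}

\begin{proof}
For a constant stepsize, the maximum in (\ref{norm}) is attained at $n=1$ for every sequence. Summing (\ref{energy}) over time therefore gives
\[
N(v_i)^2\le N(u_i+Dr_i)^2-N(r_i)^2\le N(u_i)^2+2N(u_i)N(r_i)\le\frac{1+q}{1-q}U^2\le\frac4\delta U^2.
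\]
With this bound on $N(\bar v)$, (\ref{chain}) becomes $N(b)\le\frac{2q}{\delta}\big(1+\frac{2}{\sqrt\delta}\big)U\le6q\,\delta^{-3/2}U$.
\end{proof}

\section{Proof of Proposition~\ref{false}}\label{app:false}

\begin{proof}
Let $F(x)=x^2/2$ for $|x|\le1$, and $F(x)=|x|-1/2$ otherwise. Use exact gradients and start at $x_0=1$. Then $L=G=1$ and $F(x_0)-F_*=1/2$. Take $\C(v)=v/10$, for which $\delta=0.19$, and $(\eta_0,\eta_1,\eta_2)=(3/4,\epsilon,3/4)$ with $\epsilon=10^{-7}$. From (\ref{stages}),
\[
r_{0,1}=\tfrac{27}{40},\qquad\tilde r_0=\tfrac{27}{400},\qquad x_1=\tfrac{397}{400},\qquad x_2=x_1-\tfrac1{10}\Big(\tfrac1{10}\big(\epsilon x_1+\tfrac{27}{40}\big)+\tfrac{27}{400}\Big)\in(0.97,1).
\]
Multiply (\ref{main}) by $W$. Its left side is then at least $\frac98(x_0^2+x_2^2)>2.18$. On the other hand, $S_1=\frac9{16}\epsilon+\frac34\epsilon^2<\epsilon$, and the coefficient of $S_1$ in $R_0$ is below $4\cdot10^5$. So the right side is $2+R_0<2.04$.
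\end{proof}

\end{document}
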